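\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\mb}{\mathbf}
\newcommand{\ipq}{\mathbf{I}_{p,q}}
\renewcommand{\t}{^{\top}}
\newcommand{\inv}{^{-1}}
\newcommand{\xhat}{\hat{\mathbf{X}}}
\newcommand{\yhat}{\hat{\mathbf{Y}}}
\newcommand{\xtilde}{\tilde{\mathbf{X}}}
\newcommand{\ytilde}{\tilde{\mathbf{Y}}}
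\newcommand{\what}{\hat{\mathbf{W}}}
\newcommand{\shat}{\hat{\mathbf{S}}}
\newcommand{\vhat}{\hat{\mathbf{V}}}
\newcommand{\ghat}{\hat{\mathbf{G}}}

\title{A short proof of consistency for nonparametric two-sample testing\\ of low-rank random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two low-rank networks on different vertex sets can be compared through the maximum mean discrepancy between their rotated spectral embeddings. Agterberg, Tang and Priebe proved that this statistic is consistent for sparse graphs whose probability matrices may have negative and repeated eigenvalues. We give a short proof of their theorem. A contour integral shows that the embedding is linear in the noise up to a quadratic error, and Hoeffding's inequality in the kernel's Hilbert space controls the linear part. The only input from random matrix theory is the standard bound on the spectral norm of the noise; no row-wise eigenvector bound and no chaining is needed. The argument also lowers the required average degree from above $\log^4 n$ to order $\log n$.
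\end{abstract}

\section{Introduction}\label{sec:intro}

In neuroscience and the social sciences one often has to compare two networks whose vertices cannot be matched. For Euclidean samples, a standard tool for such comparisons is the maximum mean discrepancy \citep{gretton}. For networks, one can first turn each graph into a point cloud by a spectral embedding, and then apply the same tool to the two clouds. The points of a cloud are estimates with dependent errors, so one must show that these errors have little effect on the statistic.

Concretely, let $\mb A^{(1)}$ and $\mb A^{(2)}$ be generalized random dot product graphs on $n$ and $m$ vertices, with expected degrees of order $n\alpha_n$ and $m\beta_m$. The hypothesis of interest is
\[
H_0:\ \text{the two graphs have equivalent latent position distributions.}
\]
The main theorem of \citet{atp} says that, after suitable rotations, the estimation errors change the statistic by $o\big(1/(n\alpha_n+m\beta_m)\big)$ under $H_0$, and by $o\big(\log n/(n\alpha_n+m\beta_m)\big)$ under the alternative. This paper makes the following contributions.
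\begin{itemize}
\item We give a short proof of that theorem (Theorem~\ref{thm:main}). Both of its assertions follow from one inequality.
\item The same argument gives the companion result that identifies the limit of the statistic, for the same rotations (Theorem~\ref{thm:centering}).
\item The proof needs only degrees $\gg\log n$, where the original needs degrees $\gg\log^4 n$. Changing one tail bound reaches degrees of order $\log n$, a case left open by \citet{atp} (Corollary~\ref{cor:log}).
\end{itemize}

The closest earlier proofs are that of \citet{atp} and its predecessor for dense, positive semidefinite models in \citet{tang}. Both control every row of the embedding and then bound an empirical process uniformly over a class of functions. We avoid both steps. The statistic is an average over vertices, so a mean square bound on the rows is enough for the Taylor remainder. The first-order term is a single sum of independent vectors in a Hilbert space, whose norm can be bounded directly. Section~\ref{sec:previous} gives a detailed comparison and lists the ideas we borrow.

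Section~\ref{sec:prelim} sets up the model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. All proofs are in Appendix~\ref{sec:proofs}.

\medskip\noindent
\textbf{Notation:} Matrices are bold, and their rows are treated as column vectors. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm of a linear map. The relation $a_n\gg b_n$ means $b_n/a_n\to0$, and $a_n\asymp b_n$ means that the ratio is bounded above and below by positive constants. Throughout, $m=m_n$ and $n$ is sufficiently large. Constants $C$, and those in $O(\cdot)$, are deterministic and independent of $n$.

\section{Preliminaries}\label{sec:prelim}

Fix $p,q\ge0$, let $d=p+q$, and let $\ipq$ be the diagonal matrix with $p$ entries $1$ followed by $q$ entries $-1$.

\begin{definition}[\citealp{grdpg}]
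Let $F_X$ be a compactly supported distribution on $\R^d$ such that $x\t\ipq y\in[0,1]$ for all $x,y$ in its support. Let $\mb X$ have i.i.d.\ rows $X_1,\dots,X_n\sim F_X$, and put $\mb P=\alpha_n\mb X\ipq\mb X\t$ with $\alpha_n\in(0,1]$. We write $(\mb A,\mb X)\sim GRDPG(F_X,n,\alpha_n)$ if $\mb A\in\{0,1\}^{n\times n}$ is symmetric and, given $\mb X$, the entries $\mb A_{ij}$ with $i<j$ are independent Bernoulli$(\mb P_{ij})$ variables. Loops may be present or absent.
\end{definition}

As usual, $d$ is the rank of the model, meaning that $\Delta=\E X_1X_1\t$ is invertible. \citet{atp} use the same convention; see the proof of their Lemma A.2.

Let $\mathbb O(p,q)=\{\mb Q:\mb Q\ipq\mb Q\t=\ipq\}$. This group contains the \emph{block-orthogonal} matrices, which are block diagonal with orthogonal blocks of sizes $p$ and $q$. Write $F_X\circ\mb Q$ for the law of $\mb Q\t X_1$. Replacing $\mb X$ by $\mb{XQ}$ with $\mb Q\in\mathbb O(p,q)$ does not change $\mb P$, so we write $F_X\simeq F_Y$ when $F_X=F_Y\circ\mb Q$ for such a $\mb Q$. Given independent $(\mb A^{(1)},\mb X)\sim GRDPG(F_X,n,\alpha_n)$ and $(\mb A^{(2)},\mb Y)\sim GRDPG(F_Y,m,\beta_m)$, the problem is to test
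\[
H_0:F_X\simeq F_Y\qquad\text{against}\qquad H_A:F_X\not\simeq F_Y.
\]

Every equivalence class has a member with diagonal second moment matrix. Indeed, take an eigendecomposition $\Delta^{1/2}\ipq\Delta^{1/2}=\mb O\mb D\ipq\mb O\t$ with $\mb O$ orthogonal and $\mb D$ positive diagonal, which exists by Sylvester's law of inertia. Then $\mb Q_X=\Delta^{-1/2}\mb O\mb D^{1/2}$ satisfies
\begin{equation}\label{eq:normal}
\mb Q_X\ipq\mb Q_X\t=\ipq,\qquad \mb Q_X\t\Delta\mb Q_X=\mb D.
\end{equation}
Set $F_X^*=F_X\circ\mb Q_X$, and define $F_Y^*=F_Y\circ\mb Q_Y$ likewise. Under $H_0$ we choose the same member of the class for both graphs. Thus
\begin{equation}\label{eq:iff}
F_X^*=F_Y^*\quad\text{if and only if}\quad F_X\simeq F_Y.
\end{equation}

\begin{definition}[Spectral Embedding]
A \emph{spectral embedding} of a symmetric matrix is a matrix $\mb V|\mb\Lambda|^{1/2}$. Here $\mb\Lambda$ is diagonal and holds the $d$ eigenvalues of largest modulus, positive ones first, and the columns of $\mb V$ are corresponding orthonormal eigenvectors.
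\end{definition}

Fix any measurable rule for choosing the eigenvectors. Let $\xhat,\yhat$ be the spectral embeddings of $\mb A^{(1)},\mb A^{(2)}$, and let $\xtilde,\ytilde$ be those of $\alpha_n\mb X\ipq\mb X\t$ and $\beta_m\mb Y\ipq\mb Y\t$.

\subsection{A Kernel Estimator}

Let $\kappa$ be a positive definite kernel on $\R^d$, with reproducing kernel Hilbert space $\cH$ and feature map $\Phi(x)=\kappa(\cdot,x)$. Following \citet{atp}, we call $\kappa$ \emph{characteristic} if $\mu[F]=\int\kappa(\cdot,x)\,dF(x)$ defines an injective map from the probability distributions on $\R^d$ into $\cH$. We call it \emph{radial} if $\kappa(\mb Wx,\mb Wy)=\kappa(x,y)$ for all orthogonal $\mb W$. For matrices $\mb X$ and $\mb Y$ with rows $X_i$ and $Y_k$, the statistic of \citet{gretton} is
\[
U_{n,m}(\mb X,\mb Y)=\frac1{n(n-1)}\sum_{i\ne j}\kappa(X_i,X_j)-\frac2{nm}\sum_{i,k}\kappa(X_i,Y_k)+\frac1{m(m-1)}\sum_{k\ne l}\kappa(Y_k,Y_l).
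\]

\section{Consistent Hypothesis Testing}\label{sec:theory}

Write $s=\min(n\alpha_n,m\beta_m)$. We make one assumption on the kernel and one on the sparsity.

\begin{assumption}\label{as:kernel}
The function $\kappa$ is a radial, characteristic kernel of class $C^2$ on $\R^d\times\R^d$.
\end{assumption}

\begin{assumption}\label{as:sparse}
We have $m\asymp n$ and $s\gg\log n$.
\end{assumption}

Assumption 2a of \citet{atp} is stronger than Assumption~\ref{as:sparse}. It also asks that $s\gg\log^4 n$ and that
\begin{equation}\label{eq:rho}
\frac{m\beta_m}{m\beta_m+n\alpha_n}\to\rho\in(0,1).
\end{equation}
The following result therefore contains their Theorem 3.1.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:kernel} and~\ref{as:sparse} there are block-orthogonal matrices $\what_n$ and $\mb W_n$ for which
\[
\hat U_n=U_{n,m}\Big(\frac{\xhat\what_n}{\sqrt{\alpha_n}},\frac{\yhat}{\sqrt{\beta_m}}\Big)
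\qquad\text{and}\qquad
\tilde U_n=U_{n,m}\Big(\frac{\xtilde\mb W_n}{\sqrt{\alpha_n}},\frac{\ytilde}{\sqrt{\beta_m}}\Big)
\]
satisfy, almost surely,
\[
s\,|\hat U_n-\tilde U_n|=\begin{cases}o(1)&\text{if }F_X\simeq F_Y,\\ O(\sqrt{\log n})=o(\log n)&\text{if }F_X\not\simeq F_Y.\end{cases}
\]
If \eqref{eq:rho} holds, the factor $s$ may be replaced by $m\beta_m+n\alpha_n$.
\end{theorem}

To deduce consistency, one needs the limit of $\tilde U_n$ for the same rotations. This is Theorem 3.2 of \citet{atp}.

\begin{theorem}\label{thm:centering}
In the setting of Theorem~\ref{thm:main}, with probability $1-O(n^{-2})$,
\[
\Big|\tilde U_n-\|\mu[F_X^*]-\mu[F_Y^*]\|_\cH^2\Big|\le C\sqrt{\frac{\log n}{n}}.
\]
The constant $\|\mu[F_X^*]-\mu[F_Y^*]\|_\cH^2$ is zero under $H_0$ and positive under $H_A$.
\end{theorem}

The proof has two further consequences. The first recovers the scaling $m+n$ of \citet[Corollary 3.3]{atp} for kernels with a $C^2$ feature map, such as the Gaussian kernel. The second covers logarithmic degrees.

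\begin{corollary}\label{cor:dense}
In the setting of Theorem~\ref{thm:main}, suppose that $\Phi:\R^d\to\cH$ is of class $C^2$ and $s\gg\sqrt n\log n$. Then under $H_0$ we have $(m+n)(\hat U_n-\tilde U_n)\to0$ almost surely.
\end{corollary}

\begin{corollary}\label{cor:log}
Theorems~\ref{thm:main} and~\ref{thm:centering} remain true if $s\gg\log n$ is weakened to $s\ge c_0\log n$, for any fixed $c_0>0$.
\end{corollary}

\subsection{Interpretation}

Up to a small diagonal correction, $\tilde U_n$ equals $\|\xi\|_\cH^2$, where $\xi$ is the difference between the average feature vectors of the two noiseless embeddings. The noise in the edges moves a typical rescaled row by about $s^{-1/2}$. To first order these movements are linear in the independent edge variables, so they cancel on averaging. Their first-order effect on $\xi$ is only $O(\sqrt{\log n}/s)$. Expanding the square gives
\[
s\,|\hat U_n-\tilde U_n|\le C\|\xi\|_\cH\sqrt{\log n}+o(1).
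\]
The two cases of Theorem~\ref{thm:main} differ only in the size of $\|\xi\|_\cH$. It is always bounded, and under $H_0$ it is $O(\sqrt{\log n/n})$.

\subsection{Relation to Previous Results}\label{sec:previous}

The proof of \citet{atp} is the only earlier one we know at this generality. It has four components, which we replace as follows.
\begin{itemize}
\item It imports a row-wise error bound and an expansion of $\xhat$ from \citet{grdpg} (their Theorem A.3 and Lemma A.4). We use the deterministic Lemma~\ref{lem:linear} below, whose only hypothesis on the noise is a spectral norm bound.
\item It proves concentration of the Frobenius error by an exponential Efron--Stein inequality (their Lemma A.4). We need only an upper bound, which Lemma~\ref{lem:linear} already gives.
\item It shows that certain random indefinite orthogonal matrices converge, applying the Davis--Kahan theorem to each eigenspace (their Lemmas A.1 and A.2). We make the deterministic change of coordinates \eqref{eq:normal} and use Lemma~\ref{lem:linear} a second time. Multiplicities of eigenvalues never enter.
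\item It bounds an empirical process by chaining (their Lemma A.5), following \citet[Lemma 3]{tang}. We apply Hoeffding's inequality to one sum in $\cH$.
\end{itemize}

Several of our ingredients are borrowed. Writing the statistic as a squared norm, Taylor expanding, and concentrating the term linear in $\mb A-\mb P$ is the plan of \citet{tang} and \citet{atp}. \citet{levin} prove a related plug-in result for $U$-statistics at scale $\sqrt n$. The matrix $\mb Q_X$ is the inverse of the limiting matrix of \citet{nonid}, so our centering is the same as that of \citet{atp}.

Expanding a resolvent under a contour integral is classical \citep{kato}. \citet{kl} use it to split a spectral projector into a linear term and a quadratic remainder; see \citet{bae} for recent work of this kind. Alignment by a polar factor is also standard \citep{grdpg}. What we add is to integrate $\sqrt\zeta$ against the resolvent, which linearizes the aligned embedding in one step, and to bound the resulting linear term by a Hilbert--Schmidt norm without ever computing it.

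\section{Discussion}\label{sec:discussion}

Consistency of the kernel statistic depends on the edges through two properties: the noise matrix has small spectral norm, and its entries are bounded and independent. Accuracy of the embedding at each vertex is not required. This is why logarithmic degrees suffice with any constant $c_0$, even one so small that the graphs have isolated vertices.

As in the original theorem, $\what_n$ depends on unobserved quantities and the sparsity factors are treated as known. \citet{atp} also study how to estimate them, using optimal transport for the rotation. We do not revisit those results.

\appendix
\section{Proofs of Main Results}\label{sec:proofs}

We state three lemmas and deduce the theorems from them. The corollaries are proved in Section~\ref{sec:cors}, and the lemmas in Sections~\ref{sec:linear}--\ref{sec:aux}. Apart from textbook linear algebra and analysis, the theorems rely on three published facts.
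\begin{itemize}
\item[(F1)] \citep[Theorem 5.2]{lei} Let $\mb A$ be the adjacency matrix of a loopless graph on $n$ vertices with independent edges, each of probability at most $\alpha$, where $n\alpha\ge c_0\log n$. Then $\|\mb A-\E\mb A\|\le C(c_0)\sqrt{n\alpha}$ with probability at least $1-n^{-2}$.
\item[(F2)] \citep[Theorem 3.5]{pinelis} Let $Z_k$ be independent mean-zero vectors in a separable Hilbert space with $\|Z_k\|\le b_k$. Then $\p(\|\sum_kZ_k\|\ge t)\le2\exp(-t^2/(2\sum_kb_k^2))$. In particular, $\|\sum_kZ_k\|\le2(\log n\sum_kb_k^2)^{1/2}$ with probability at least $1-2n^{-2}$.
\item[(F3)] \citep[Lemma 4.34]{steinwart} If the derivatives $\partial_{x_k}\partial_{y_k}\kappa(x,y)$ exist and are continuous for $1\le k\le d$, then $\Phi:\R^d\to\cH$ is continuously differentiable.
\end{itemize}

The first lemma says that a spectral embedding, suitably rotated, is linear in a perturbation up to second order.

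\begin{lemma}\label{lem:linear}
Let $\mb M$ be a symmetric $n\times n$ matrix of rank $d$ with $p$ eigenvalues in $[c,1/c]$ and $q$ in $[-1/c,-c]$, where $0<c\le1$. Let $\mb S$ be a spectral embedding of $\mb M$. There is a linear map $\cL$ from symmetric matrices to $\R^{n\times d}$, determined by $\mb M$ and $\mb S$, with $\|\cL(\mb E)\|_F\le C\|\mb E\|$ and the following property. If $\mb E$ is symmetric, $\|\mb E\|\le c/4$, and $\shat$ is a spectral embedding of $\mb M+\mb E$, then some block-orthogonal $\mb W$ satisfies
\[
\|\shat\mb W-\mb S-\cL(\mb E)\|_F\le C\|\mb E\|^2,\qquad\text{and hence}\qquad\|\shat\mb W-\mb S\|_F\le C\|\mb E\|.
\]
The constants depend only on $c$ and $d$.
\end{lemma}

The second lemma concerns a single graph and contains all of the probabilistic estimates.

\begin{lemma}\label{lem:graph}
Let $(\mb A,\mb X)\sim GRDPG(F_X,n,\alpha_n)$ with $n\alpha_n\ge c_0\log n$, and let Assumption~\ref{as:kernel} hold. With probability $1-O(n^{-2})$ there are block-orthogonal $\mb W_X$ and $\what_X$ such that the rows $z_i$ of $\xtilde\mb W_X/\sqrt{\alpha_n}$ and the rows $z_i+h_i$ of $\xhat\what_X/\sqrt{\alpha_n}$ satisfy
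\begin{align}
\max_i\|z_i\|&\le C,&\Big\|\frac1n\sum_i\Phi(z_i)-\mu[F_X^*]\Big\|_\cH&\le C\sqrt{\frac{\log n}n},\label{eq:latent}\\
\frac1n\sum_i\|h_i\|^2&\le\frac C{n\alpha_n},&\Big\|\frac1n\sum_i\Phi'(z_i)h_i\Big\|_\cH&\le C\frac{\sqrt{\log n}}{n\alpha_n}.\label{eq:edges}
\end{align}
\end{lemma}

The third lemma is a form of Taylor's theorem. It places no restriction on the size of the increment, which is why we need no bound on the individual $h_i$.

\begin{lemma}\label{lem:taylor}
Under Assumption~\ref{as:kernel}, $\Phi$ is bounded and continuously differentiable. Put $R(z,h)=\Phi(z+h)-\Phi(z)-\Phi'(z)h$. For each closed ball $B\subset\R^d$ and each $\eta>0$ there is $K<\infty$ such that
\[
\|R(z,h)\|_\cH\le\eta\|h\|+K\|h\|^2,\qquad|\langle\xi,R(z,h)\rangle_\cH|\le(2\eta+K\|\xi\|_\cH)\|h\|^2
\]
for all $z\in B$, all $h\in\R^d$, and all finite sums $\xi=\sum_iw_i\Phi(z_i)$ with $z_i\in B$ and $\sum_i|w_i|\le2$.
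\end{lemma}

Since $\Phi$ is continuously differentiable and bounded, considering $\|h\|\le1$ and $\|h\|>1$ separately also gives
\begin{equation}\label{eq:lip}
\|\Phi(z+h)-\Phi(z)\|_\cH\le C\|h\|\qquad(z\in B,\ h\in\R^d).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:graph} to both graphs. Since $m\asymp n$, the Borel--Cantelli lemma shows that almost surely its conclusions hold for all large $n$. Set $\what_n=\what_X\what_Y\t$ and $\mb W_n=\mb W_X\mb W_Y\t$, using identity matrices when the conclusions fail.

List the pairs $(z_i,h_i)$ of both graphs together. Give weight $w_i=1/n$ to those of the first graph and $w_i=-1/m$ to those of the second. Because $\kappa$ is radial, $\tilde U_n$ and $\hat U_n$ are the values of $U_{n,m}$ at the points $z_i$ and $z_i+h_i$ respectively. Define
\[
\xi=\sum_iw_i\Phi(z_i),\qquad\ell=\sum_iw_i\Phi'(z_i)h_i,\qquad r=\sum_iw_iR(z_i,h_i),
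\]
so that $\sum_iw_i\Phi(z_i+h_i)=\xi+\ell+r$. By \eqref{eq:edges} and Cauchy--Schwarz,
\begin{equation}\label{eq:sizes}
\sum_i|w_i|\|h_i\|^2\le\frac Cs,\qquad\sum_i|w_i|\|h_i\|\le\frac C{\sqrt s},\qquad\|\ell\|_\cH\le C\frac{\sqrt{\log n}}s.
\end{equation}
Fix $\eta\in(0,1)$. Lemma~\ref{lem:taylor}, applied with the ball given by \eqref{eq:latent}, yields $K=K(\eta)$ with
\begin{equation}\label{eq:r}
\|r\|_\cH\le C\Big(\frac\eta{\sqrt s}+\frac Ks\Big),\qquad|\langle\xi,r\rangle_\cH|\le C\,\frac{\eta+K\|\xi\|_\cH}s.
\end{equation}
Here and below, $C$ does not depend on $\eta$.

Separating the diagonal terms of $\|\xi\|_\cH^2$ gives the identity
\begin{equation}\label{eq:UV}
\tilde U_n=\|\xi\|_\cH^2-\frac{v_X}{n-1}-\frac{v_Y}{m-1},\qquad v_X=\frac1n\sum_{i\le n}\|\Phi(z_i)\|_\cH^2-\Big\|\frac1n\sum_{i\le n}\Phi(z_i)\Big\|_\cH^2,
\end{equation}
with $v_Y$ defined likewise from the second graph. The same identity holds for $\hat U_n$ at the points $z_i+h_i$. Moving to these points changes $v_X$ and $v_Y$ by at most $C/\sqrt s$, by \eqref{eq:lip}, \eqref{eq:sizes} and the boundedness of $\Phi$. Hence
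\[
|\hat U_n-\tilde U_n|\le2\|\xi\|_\cH\|\ell\|_\cH+2|\langle\xi,r\rangle_\cH|+2\|\ell\|_\cH^2+2\|r\|_\cH^2+\frac C{n\sqrt s}.
\]
Inserting \eqref{eq:sizes} and \eqref{eq:r}, we obtain
\begin{equation}\label{eq:key}
s\,|\hat U_n-\tilde U_n|\le C\Big(\|\xi\|_\cH\big(\sqrt{\log n}+K\big)+\eta+s\|\ell\|_\cH^2+\frac{K^2}s+\frac{\sqrt s}n\Big).
\end{equation}
The last three terms tend to zero, because $s\|\ell\|_\cH^2\le C\log n/s$ and $\log n\ll s\le n$.

Since $\Phi$ is bounded, $\|\xi\|_\cH\le C$, so the right side of \eqref{eq:key} is always $O(\sqrt{\log n})$. Under $H_0$ we have $F_X^*=F_Y^*$, and \eqref{eq:latent} gives $\|\xi\|_\cH\le C\sqrt{\log n/n}$. Then $\limsup_ns|\hat U_n-\tilde U_n|\le C\eta$, and $\eta$ was arbitrary. Finally, \eqref{eq:rho} implies $m\beta_m+n\alpha_n\le Cs$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:centering}]
By \eqref{eq:UV}, $\tilde U_n=\|\xi\|_\cH^2+O(1/n)$. By \eqref{eq:latent}, $\xi$ lies within $C\sqrt{\log n/n}$ of $\mu[F_X^*]-\mu[F_Y^*]$. This proves the bound. The last assertion follows from \eqref{eq:iff} and the injectivity of $\mu$.
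\end{proof}

\subsection{Proofs of Corollaries}\label{sec:cors}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
When $\Phi$ is bounded and $C^2$, we have $\|R(z,h)\|_\cH\le K\|h\|^2$ for $z\in B$ and all $h$. So \eqref{eq:r} and \eqref{eq:key} hold with $\eta=0$. Under $H_0$, multiplying \eqref{eq:key} by $n/s$ gives
\[
n|\hat U_n-\tilde U_n|\le C\Big(\frac{\sqrt n\log n}s+\frac{n\log n}{s^2}+\frac1{\sqrt s}\Big)\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
The stronger condition $s\gg\log n$ was needed only for $s\|\ell\|_\cH^2\to0$. By symmetry it suffices to show that $n\alpha_n\|\ell_X\|_\cH^2\to0$ almost surely, where $\ell_X=n\inv\sum_{i\le n}\Phi'(z_i)h_i$. For those $n$ with $\alpha_n>n^{-1/2}$, \eqref{eq:edges} bounds this quantity by $C\log n/\sqrt n$.

For the other $n$ we replace (F2) by two known inequalities. A centered Bernoulli$(\pi)$ variable $Z$ with $0<\pi<1/2$ satisfies
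\[
\E e^{\lambda Z}\le e^{\lambda^2\sigma^2/2}\ \text{ for all }\lambda\in\R,\qquad\text{whenever}\quad\sigma^2\ge\frac{1-2\pi}{2\log((1-\pi)/\pi)}.
\]
This is the Kearns--Saul inequality; see \citet{berend}. Next, let $Z_k$ be finitely many independent variables obeying this moment bound, let $u_k$ be fixed vectors, and let $t\ge1$. Then $\|\sum_kZ_ku_k\|^2\le5\sigma^2t\sum_k\|u_k\|^2$ with probability at least $1-e^{-t}$, by the main theorem of \citet{hsu}.

When $\alpha_n\le n^{-1/2}$ we may take $\sigma^2=C/\log n$ and $t=2\log n$. The sum \eqref{eq:sum} below then has norm at most $C/(n\alpha_n)$ with conditional probability at least $1-n^{-2}$. By \eqref{eq:TL}, $n\alpha_n\|\ell_X\|_\cH^2\le C/(n\alpha_n)$, and the Borel--Cantelli lemma finishes the proof.
\end{proof}

\subsection{Proof of the Linearization (Lemma~\ref{lem:linear})}\label{sec:linear}

\begin{proof}
We treat the first $p$ columns. The last $q$ are handled by the same argument for $-\mb M$ and $-\mb E$, and the two orthogonal matrices obtained are the blocks of $\mb W$.

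By Weyl's inequality, $\mb M+\mb E$ has $p$ eigenvalues in $[3c/4,1/c+c/4]$, has $q$ in the negative of this interval, and has the rest in $[-c/4,c/4]$. Write the first $p$ columns of $\mb S$ and $\shat$ as $\mb S_+=\mb V\mb\Lambda^{1/2}$ and $\shat_+=\vhat\hat{\mb\Lambda}^{1/2}$. Let $\Gamma$ be the circle in the complex plane with diameter $[c/2,2/c]$. The eigenvalues of $\mb M$ and $\mb M+\mb E$ inside $\Gamma$ are exactly those in $\mb\Lambda$ and $\hat{\mb\Lambda}$. On $\Gamma$, the resolvents $\mb G=(\zeta-\mb M)\inv$ and $\ghat=(\zeta-\mb M-\mb E)\inv$ have norm at most $4/c$. Iterating the identity $\ghat=\mb G+\mb{GE}\ghat$ gives, in spectral norm,
\begin{equation}\label{eq:res}
\ghat=\mb G+\mb{GEG}+O(\|\mb E\|^2).
\end{equation}

Multiply \eqref{eq:res} on the right by $\sqrt\zeta\,\mb V/(2\pi\mathrm i)$, using the principal square root, and integrate over $\Gamma$. With $\mb H=\vhat\t\mb V$, Cauchy's formula gives
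\begin{equation}\label{eq:SH}
\shat_+\mb H=\mb S_++\cL_+(\mb E)+O(\|\mb E\|^2),\qquad\cL_+(\mb E)=\frac1{2\pi\mathrm i}\oint_\Gamma\sqrt\zeta\,\mb{GEGV}\,d\zeta.
\end{equation}
The map $\cL_+$ is linear, is real by conjugation symmetry, and satisfies $\|\cL_+(\mb E)\|\le C\|\mb E\|$.

It remains to replace $\mb H$ by an orthogonal matrix. Integrating \eqref{eq:res} without the square root gives
\[
\mb H\t\mb H=\frac1{2\pi\mathrm i}\oint_\Gamma\mb V\t\ghat\mb V\,d\zeta=\mb I+\frac1{2\pi\mathrm i}\oint_\Gamma(\zeta-\mb\Lambda)\inv\mb V\t\mb{EV}(\zeta-\mb\Lambda)\inv d\zeta+O(\|\mb E\|^2).
\]
The last integral vanishes, because its integrand has no poles outside $\Gamma$ and is $O(|\zeta|^{-2})$ at infinity. So the singular values of $\mb H$ are $1+O(\|\mb E\|^2)$. Replacing them by $1$ gives an orthogonal $\mb W_+$ with $\|\mb W_+-\mb H\|\le C\|\mb E\|^2$. Since $\|\shat_+\|\le C$, \eqref{eq:SH} holds with $\mb W_+$ in place of $\mb H$. The matrices there have at most $d$ columns, so the bounds also hold in Frobenius norm.
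\end{proof}

\subsection{Proof of the Single-Graph Bounds (Lemma~\ref{lem:graph})}

\begin{proof}
Replacing $\mb X$ by $\mb X\mb Q_X$ changes neither $\xtilde$ nor $\xhat$. We may therefore assume that $F_X=F_X^*$ and that $\E X_1X_1\t=\mb D$ is positive diagonal. Put $\tau=\sqrt{\log n/n}$ and
\[
\mb M=\frac{\mb X\ipq\mb X\t}n,\qquad\mb E=\frac{\mb A-\mb P}{n\alpha_n},\qquad\mb S=\frac{\xtilde}{\sqrt{n\alpha_n}},\qquad\shat=\frac{\xhat}{\sqrt{n\alpha_n}}.
\]
Then $\mb S$ and $\shat$ are spectral embeddings of $\mb M$ and $\mb M+\mb E$.

\medskip\noindent\emph{The latent positions.}
Let $\hat{\mb D}=\mb X\t\mb X/n$. By (F2), with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:good}
\|\hat{\mb D}-\mb D\|_F\le C\tau,\qquad\Big\|\frac1n\sum_i\Phi(X_i)-\mu[F_X^*]\Big\|_\cH\le C\tau.
\end{equation}
Fix an $\mb X$ satisfying \eqref{eq:good}. Write $\mb X/\sqrt n=\mb V_0\hat{\mb D}^{1/2}$, where $\mb V_0$ has orthonormal columns. Then $\mb S_0=\mb V_0\mb D^{1/2}$ is a spectral embedding of $\mb M_0=\mb S_0\ipq\mb S_0\t$, whose nonzero eigenvalues are the diagonal entries of $\mb D\ipq$. The matrix square root is smooth near $\mb D$, so $\|\mb S_0-\mb X/\sqrt n\|_F\le C\tau$, and hence $\|\mb M-\mb M_0\|\le C\tau$. Lemma~\ref{lem:linear}, applied at $\mb M_0$, gives a block-orthogonal $\mb W_X$, depending only on $\mb X$, with $\|\mb S\mb W_X-\mb S_0\|_F\le C\tau$. The $z_i$ are the rows of $\sqrt n\,\mb S\mb W_X$, so
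\[
\frac1n\sum_i\|z_i-X_i\|\le\|\mb S\mb W_X-\mb X/\sqrt n\|_F\le C\tau.
\]
With \eqref{eq:lip} and \eqref{eq:good}, this proves the second bound in \eqref{eq:latent}.

By Weyl's inequality, $\mb M$ also satisfies the hypothesis of Lemma~\ref{lem:linear}, with $c$ depending only on $\mb D$. If $\mb\Lambda$ holds its nonzero eigenvalues, then $\mb S=\mb M\mb S\mb\Lambda\inv$ and $\|\mb S\mb\Lambda\inv\|\le C$. The entries of $\mb M$ lie in $[0,1/n]$, so its rows have norm at most $n^{-1/2}$. This proves $\|z_i\|\le C$.

\medskip\noindent\emph{The edges.}
We now work conditionally on $\mb X$. Let $\mb E^\circ$ be $\mb E$ with its diagonal set to zero, so that $\|\mb E-\mb E^\circ\|\le1/(n\alpha_n)$. By (F1), $\|\mb E\|\le C/\sqrt{n\alpha_n}$ with probability at least $1-n^{-2}$. Lemma~\ref{lem:linear}, now applied at $\mb M$, gives a map $\cL$ depending only on $\mb X$ and a block-orthogonal $\mb W$ with
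\begin{equation}\label{eq:second}
\|\shat\mb W-\mb S\|_F^2\le\frac C{n\alpha_n},\qquad\|\shat\mb W-\mb S-\cL(\mb E^\circ)\|_F\le\frac C{n\alpha_n}.
\end{equation}
Set $\what_X=\mb W\mb W_X$. The $h_i$ are the rows of $\sqrt n(\shat\mb W-\mb S)\mb W_X$, which proves the first bound in \eqref{eq:edges}.

Define $\cT:\R^{n\times d}\to\cH$ by $\cT(\mb B)=n^{-1/2}\sum_i\Phi'(z_i)(\mb B\mb W_X)_i$, where the subscript selects the $i$th row. This map also depends only on $\mb X$. With the Frobenius inner product on matrices,
\[
\|\cT\|_{HS}^2=\frac1n\sum_i\sum_{k=1}^d\|\partial_k\Phi(z_i)\|_\cH^2\le C.
\]
Hence \eqref{eq:second} gives
\begin{equation}\label{eq:TL}
\frac1n\sum_i\Phi'(z_i)h_i=\cT(\shat\mb W-\mb S)=\cT\cL(\mb E^\circ)+O\Big(\frac1{n\alpha_n}\Big).
\end{equation}
The main term is a sum of independent mean-zero vectors:
\begin{equation}\label{eq:sum}
\cT\cL(\mb E^\circ)=\frac1{n\alpha_n}\sum_{i<j}(\mb A_{ij}-\mb P_{ij})\,u_{ij},\qquad u_{ij}=\cT\cL(e_ie_j\t+e_je_i\t),
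\end{equation}
where the $e_i$ are the standard basis vectors of $\R^n$. The matrices $e_ie_j\t+e_je_i\t$ are pairwise orthogonal with Frobenius norm $\sqrt2$. Also, $\cL$ has operator norm at most $C$ for the Frobenius norm, because $\|\cdot\|\le\|\cdot\|_F$. Therefore
\[
\sum_{i<j}\|u_{ij}\|_\cH^2\le2\|\cT\cL\|_{HS}^2\le C\|\cT\|_{HS}^2\le C.
\]
Since $|\mb A_{ij}-\mb P_{ij}|\le1$, (F2) shows that \eqref{eq:sum} has norm at most $C\sqrt{\log n}/(n\alpha_n)$ with probability at least $1-2n^{-2}$. This proves the second bound in \eqref{eq:edges}.
\end{proof}

\subsection{Proof of the Auxiliary Lemma (Lemma~\ref{lem:taylor})}\label{sec:aux}

\begin{proof}
By (F3), $\Phi$ is continuously differentiable; in particular $\cH$ is separable. Boundedness follows because $\mu$ is defined on all distributions \citep[compare][Proposition 2]{sriperumbudur}. Indeed, fix any sequence $(x_k)$ in $\R^d$. For $a\in\ell^1$, the function $\sum_ka_k\kappa(\cdot,x_k)$ is a linear combination of two mean embeddings, so it lies in $\cH$. Its value at a point $y$ is continuous in $a$, since convergence for all $a\in\ell^1$ forces $\sup_k|\kappa(y,x_k)|<\infty$. The resulting linear map $\ell^1\to\cH$ thus has closed graph and is bounded. So $\sup_k\|\Phi(x_k)\|_\cH<\infty$ for every sequence, and $\Phi$ is bounded.

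Now $\langle\xi,R(z,h)\rangle_\cH$ is the first-order Taylor remainder at $z$ of the function $\xi(x)=\sum_iw_i\kappa(x,z_i)$. Let $b(h)=\frac12h\t\nabla^2\xi(z)h$. Both $\Phi'$ and the second derivatives of $\kappa$ are uniformly continuous on compact sets. So there is $t\in(0,1]$, independent of $z$ and $\xi$, such that
\begin{equation}\label{eq:small}
\|R(z,h)\|_\cH\le\eta\|h\|\quad\text{and}\quad|\langle\xi,R(z,h)\rangle_\cH-b(h)|\le\eta\|h\|^2\qquad\text{for }\|h\|\le t.
\end{equation}
Since $\Phi$ is bounded, taking $K=2C/t^2$ gives
\begin{equation}\label{eq:large}
\|R(z,h)\|_\cH\le C(1+\|h\|)\le K\|h\|^2\qquad\text{for }\|h\|\ge t.
\end{equation}
This proves the first inequality of the lemma for all $h$, and the second for $\|h\|\ge t$. On the sphere $\|h\|=t$ both \eqref{eq:small} and \eqref{eq:large} apply, and they give $|b(h)|\le(\eta+K\|\xi\|_\cH)\|h\|^2$. By homogeneity this holds for every $h$. Combined with \eqref{eq:small}, it proves the second inequality for $\|h\|\le t$.
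\end{proof}

\begin{thebibliography}{99}

\bibitem[Agterberg et~al.(2020a)]{atp}
J.~Agterberg, M.~Tang and C.~Priebe.
Nonparametric two-sample hypothesis testing for low-rank random graphs of differing sizes.
arXiv:2012.09828. Result numbers refer to the revised version with this title.

\bibitem[Agterberg et~al.(2020b)]{nonid}
J.~Agterberg, M.~Tang and C.~E. Priebe.
On two distinct sources of nonidentifiability in latent position random graph models.
arXiv:2003.14250.

\bibitem[Bae and Polonik(2026)]{bae}
E.~Bae and W.~Polonik.
First-order asymptotic expansions for spectral convergence of compact self-adjoint operators on general spectral subsets, with application to kernel Gram matrices.
arXiv:2602.00999.

\bibitem[Berend and Kontorovich(2013)]{berend}
D.~Berend and A.~Kontorovich.
On the concentration of the missing mass.
\emph{Electronic Communications in Probability}, 18(3):1--7.

\bibitem[Gretton et~al.(2012)]{gretton}
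A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf and A.~Smola.
A kernel two-sample test.
\emph{Journal of Machine Learning Research}, 13:723--773.

\bibitem[Hsu et~al.(2012)]{hsu}
D.~Hsu, S.~M. Kakade and T.~Zhang.
A tail inequality for quadratic forms of subgaussian random vectors.
\emph{Electronic Communications in Probability}, 17(52):1--6.

\bibitem[Kato(1966)]{kato}
T.~Kato.
\emph{Perturbation Theory for Linear Operators}. Springer.

\bibitem[Koltchinskii and Lounici(2016)]{kl}
V.~Koltchinskii and K.~Lounici.
Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 52(4):1976--2013.

\bibitem[Lei and Rinaldo(2015)]{lei}
J.~Lei and A.~Rinaldo.
Consistency of spectral clustering in stochastic block models.
\emph{Annals of Statistics}, 43(1):215--237.

\bibitem[Levin and Levina(2019)]{levin}
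K.~Levin and E.~Levina.
Bootstrapping networks with latent space structure.
arXiv:1907.10821.

\bibitem[Pinelis(1994)]{pinelis}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Annals of Probability}, 22(4):1679--1706.

\bibitem[Rubin-Delanchy et~al.(2022)]{grdpg}
P.~Rubin-Delanchy, J.~Cape, M.~Tang and C.~E. Priebe.
A statistical interpretation of spectral embedding: the generalised random dot product graph.
\emph{Journal of the Royal Statistical Society, Series B}, 84(4):1446--1473.

\bibitem[Sriperumbudur et~al.(2010)]{sriperumbudur}
B.~K. Sriperumbudur, A.~Gretton, K.~Fukumizu, B.~Sch\"olkopf and G.~R.~G. Lanckriet.
Hilbert space embeddings and metrics on probability measures.
\emph{Journal of Machine Learning Research}, 11:1517--1561.

\bibitem[Steinwart and Christmann(2008)]{steinwart}
I.~Steinwart and A.~Christmann.
\emph{Support Vector Machines}. Springer.

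\bibitem[Tang et~al.(2017)]{tang}
M.~Tang, A.~Athreya, D.~L. Sussman, V.~Lyzinski and C.~E. Priebe.
A nonparametric two-sample hypothesis testing problem for random graphs.
\emph{Bernoulli}, 23(3):1599--1630.

\end{thebibliography}

\end{document}
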